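# Sharp minimax rates for a counterfactual survival probability based on left-truncated right-censored data

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased machine learning estimators for left-truncated right-censored data can be built from estimates of the conditional survival function and of the observable law of exposure, entry and censoring. Their bias then contains the square of the survival error $\varepsilon$. We determine how much of this term any estimator can remove when the target is a survival probability at a time inside the entry window. We assume overlap, a nonatomic covariate distribution, and true and estimated cumulative hazards that are Hölder smooth in time. No structure is imposed in the covariates. We obtain the minimax rate around any such initial estimate, provided that $\varepsilon\ge n^{-1/2}$ and the survival error in the other exposure arm is at most $\varepsilon$. If $\varepsilon$ is measured in $L_2$, the estimating equations-based estimator of Morenz, Wolock and Carone is rate optimal. In stronger norms it need not be. For a marginal survival probability with bounded hazards, known observable entry and censoring laws and an $L_3$ error, the rate is successively $n^{-1/2}$, $\varepsilon^2$, $n^{-1/3}$ and $\varepsilon^3$, with transitions at $\varepsilon=n^{-1/4}$, $n^{-1/6}$ and $n^{-1/9}$. The last two rates are attained by reweighting each risk set toward its newest entrants.

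## 1 Introduction

In studies with delayed entry, individuals are sampled only if they survive until recruitment. To recover a population survival probability, each participant must be weighted by the inverse probability of surviving to entry. The conditional survival function therefore plays two roles, as an outcome regression and as a sampling weight, and errors in these two roles multiply.

Morenz, Wolock and Carone (2024), hereafter MWC, developed debiased machine learning estimators for this setting. They parametrize the problem by the conditional survival function and the *observable* distributions of exposure, entry time and censoring time. We refer to the latter collectively as the design. This choice is convenient because the design can be learned directly from the sample. Its cost is a remainder containing the square of the survival error $\varepsilon$, so that their estimators rely on a consistent survival model even when the design is known. MWC raise the question of how robustness depends on the parametrization. Wang, Ying and Xu (2024a,b) obtain double robustness by working with the entry distribution in the *target* population. These works give guarantees for particular estimators, and do not say whether the squared term is a feature of the estimators or of the problem.

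In this work, we answer this question for a survival probability, under overlap and smoothness in time. We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), in which only the accuracy of initial nuisance estimates is known. The answer has three parts.

1. The threshold $\varepsilon=O(n^{-1/4})$ is necessary for root-$n$ estimation, and $\varepsilon\to0$ is necessary for uniform consistency, even if the design is known. No estimator is uniformly doubly robust in the parametrization of MWC.
2. The squared term can nevertheless be reduced to a cubic one, at a price in variance. This requires an $L_3$ bound on the survival error, an accurate design and, for counterfactual estimands, a more accurate survival model in the other exposure arm.
3. The price in variance, the cubic term and the dependence on the other errors are all optimal.

The resulting minimax rate has a plateau, on which improving the survival model does not improve the attainable rate.

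The closest lower bounds are those of Jin and Syrgkanis (2025). They show that a squared nuisance error cannot be removed for a broad class of functionals of generalized regressions. Our problem behaves differently because conditionally independent truncation restricts the observed data distribution (Tsai, 1990). Errors in the survival model act like a frailty (Vaupel, Manton and Stallard, 1979): they make the residual hazard of new entrants differ from that of participants already under follow-up. This difference reveals the quadratic part of the bias.

We note that first-order debiasing has been improved in other problems by other means. These include independent non-Gaussian treatment noise in the partially linear model (Mackey, Syrgkanis and Zadik, 2018; Jin, Mackey and Syrgkanis, 2025), additional smoothness conditions (Bonvini et al., 2024) and access to the learner's function class (Gu et al., 2026). To our knowledge, the rate obtained here, including its plateau, is new.

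Section 2 describes the model and the minimax risk. Section 3 explains the origin of the squared term, and Section 4 constructs an estimator that cancels it. Section 5 contains the risk bounds, the minimax rate and a central limit theorem. Section 6 treats two examples, and Section 7 concludes. All proofs are in the Appendix.

## 2 Statistical setup

### 2.1 Notation and target parameter

We observe $n$ independent copies of $O=(Y,\Delta,W,A,Z)\sim P$. Here $Z$ is a covariate vector, $A\in\{0,1\}$ an exposure and $W$ an entry time. Further, $Y=\min(T,C)$ and $\Delta=I(T\le C)$ for an event time $T$ and a censoring time $C\ge W$. Time is scaled so that $W\in[0,1]$. In the observable population:

- $Z$ has distribution $H$.
- The *design*, that is, the law of $(A,W,C)$ given $Z=z$, is specified by the propensity $\pi(a\mid z)$, the entry density $g(w\mid a,z)$ and $Q(t\mid w,a,z):=P(C\ge t\mid W=w,A=a,Z=z)$.
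- Given $(A,W,C,Z)=(a,w,c,z)$, the time $T$ has survival function $S(t\mid a,z)/S(w\mid a,z)$ for $t\ge w$, where $S=\exp(-\Lambda)$ is the target conditional survival function.

This is the parametrization of MWC under their conditions (B1)–(B2). Fix an exposure level $a_0$, put $a_1:=1-a_0$, and fix times $0<t_*<t_1<t_0<1$. With $\mu(z):=S(t_0\mid a_0,z)$, the estimand is

$$
\psi(P):=\frac{\alpha(P)}{\beta(P)},\qquad
\alpha(P):=E\left\{\frac{\mu(Z)}{S(W\mid A,Z)}\right\},\qquad
\beta(P):=E\left\{\frac{1}{S(W\mid A,Z)}\right\}.
$$

This is formula (4) of MWC with kernel $I(t>t_0)$. Under the usual causal conditions, it is the counterfactual probability of surviving beyond $t_0$ under exposure $a_0$.

Fix $r\ge1$ and let $\ell:=\lceil r\rceil-1$. For a function on $[0,1]$, let $\|\cdot\|_{C^r}$ be the largest supremum norm of its derivatives of orders $0,\dots,\ell$, plus the Hölder constant of order $r-\ell$ of its $\ell$th derivative. We call $(S,\pi,g,Q)$ *$\kappa$-regular* if the following hold for all $a$, $z$ and $w\in[0,1]$:

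- **(A1)** $\Lambda(\cdot\mid a,z)$ vanishes on $[0,t_*]$, has $C^r$ norm at most $\kappa$, and has derivative $\lambda\ge1/\kappa$ almost everywhere on $[t_1,1]$;
- **(A2)** $1/\kappa\le g(w\mid a,z)\le\kappa$ and $Q(1\mid w,a,z)\ge1/\kappa$;
- **(A3)** $\pi(a\mid z)\ge1/\kappa$.

The case $r=1$ corresponds to bounded hazards and $r=2$ to Lipschitz hazards. The event-free interval $[0,t_*]$ gives the overlap condition used by Wang, Ying and Xu (2024a). We also allow the *marginal setting*, in which $A\equiv a_0$. There, (A3) and all terms involving $a_1$ are omitted.

### 2.2 Initial estimates and minimax risk

We are given $\kappa$-regular initial estimates $(\hat S,\hat\pi,\hat g,\hat Q)$. We treat them as fixed, as when they are trained on a separate sample. Write $h:=\Lambda-\hat\Lambda$ and

$$
\bar h_a(z):=\sup_{t\le1}|h(t\mid a,z)|.
$$

Let $\bar d(z)$ be the total variation distance between the true and estimated laws of $(A,W,C\wedge1)$ given $Z=z$.

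Fix a nonatomic distribution $H$ and $p\in[2,\infty]$. Let $\mathcal P(\varepsilon,\varepsilon',\delta)$ consist of all $2\kappa$-regular laws with covariate distribution $H$ such that

$$
\|\bar h_{a_0}\|_{L_p(H)}\le\varepsilon,\qquad
\|\bar h_{a_1}\|_{L_p(H)}\le\varepsilon',\qquad
\|\bar d\|_{L_2(H)}\le\delta .
$$

Throughout,

$$
n^{-1/2}\le\varepsilon\le1,\qquad 0\le\varepsilon'\le\varepsilon,\qquad 0\le\delta\le1,
$$

with $\varepsilon'=0$ in the marginal setting. The minimax risk is

$$
\mathcal R_n:=\inf_{\psi_n}\ \sup_{P\in\mathcal P(\varepsilon,\varepsilon',\delta)}E_P|\psi_n-\psi(P)| ,
$$

where the infimum is over all functions of the sample and the initial estimates.

The consistency conditions of MWC use norms of the type $p=2$. We measure the design error in total variation so that its first-order contribution is a product of norms. In weaker norms, cross integrals appear instead (Ying, 2023).

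Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\kappa,r,p,t_*,t_1,t_0)$ and on the kernel fixed in Section 4. We write $\mathbb P_n$ for the empirical mean.

## 3 Study of the target parameter

We suppress the arguments $(a,z)$, which equal $(A,Z)$ inside any statistic unless shown otherwise. Define

$$
\hat m(w):=\frac{\hat g(w)}{\hat S(w)},\qquad
\hat\Gamma(t):=\int_t^1\hat m(w)\,dw,\qquad
\hat R(w,t):=\hat m(w)\hat Q(t\mid w)\hat S(t),\qquad
\hat R(t):=\int_0^t\hat R(w,t)\,dw .
$$

Thus $\hat R(w,t)$ is the estimated density of entering at $w$ and being at risk at $t$. Put $\hat\mu(z):=\hat S(t_0\mid a_0,z)$, $\hat\gamma(a,z):=\hat\Gamma(0\mid a,z)$ and $\hat\gamma(z):=\sum_a\hat\pi(a\mid z)\hat\gamma(a,z)$. On $[0,1]$, let

$$
\hat M(dt):=\Delta\,I(Y\in dt)-I(W<t\le Y)\,\hat\Lambda(dt)
$$

be the estimated martingale residual.

Write $F:=\exp(h)$ and $f:=\exp(-h)=S/\hat S$. Given $(A,W,C,Z)=(a,w,c,z)$, the probability of being at risk at $t\in(w,c]$ is $S(t)/S(w)$. Hence, for bounded $\varphi$,

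$$
E\left\{\int\varphi(t)\hat M(dt)\,\Big|\,a,w,c,z\right\}
=\int_w^{c\wedge1}\varphi(t)\frac{\hat S(t)}{\hat S(w)}F(w)f(t)\,h(dt). \tag{1}
$$

Apart from a floor on the denominator, the fold-specific estimating equations-based estimator of MWC is

$$
\psi_n^\flat:=\frac{\mathbb P_nU^\flat}{\max(\mathbb P_nV^\flat,1/2)},
$$

where

$$
V^\flat:=\frac1{\hat S(W)}+\int_{t_*}^1\frac{\hat\Gamma(t)}{\hat R(t)}\hat M(dt),\qquad
U^\flat:=\hat\mu(Z)\left\{V^\flat-\frac{I(A=a_0)\hat\gamma(Z)}{\hat\pi(a_0\mid Z)}\int_{t_*}^{t_0}\frac{\hat M(dt)}{\hat R(t)}\right\}.
$$

These statistics give the same weight to all members of a risk set who share the same $(A,Z)$.

To see what other weights can achieve, suppose that the design is correct and fix a time $s$. We need the conditional mean of $S(s)/S(W)$. The difficult part is the contribution of entry times after $s$, which is

$$
\hat S(s)\int_s^1\hat m(w)F(w)f(s)\,dw=\hat S(s)\left\{\hat\Gamma(s)+\int_s^1\hat\Gamma(t)F(t)f(s)\,h(dt)\right\}. \tag{2}
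$$

On the other hand, for any bounded weight function $\omega_t$ supported on $[0,t]$, identity (1) gives

$$
E\left\{\int_s^1\frac{\hat\Gamma(t)\,\omega_t(W)}{\hat R(W,t)}\hat M(dt)\,\Big|\,a,z\right\}
=\int_s^1\hat\Gamma(t)\left\{\int\omega_t(w)F(w)\,dw\right\}f(t)\,h(dt). \tag{3}
$$

With $x:=h(t)-h(s)$, we must therefore approximate $F(t)f(s)=e^x$ by a combination of the values $F(w)f(t)$, $w\le t$. Weights that integrate to one match the constant term and leave a quadratic bias. However, $w=t$ gives the value $1$, $w=s$ gives $e^{-x}$, and

$$
2-e^{-x}=e^x+O(x^2).
$$

Giving weight $2$ to those who have just entered and weight $-1$ to those who entered at time $s$ thus leaves only a cubic bias. Because $W$ is continuous, both point masses must be smoothed.

## 4 Proposed estimation procedure

Fix a $C^\infty$ function $K$ on $\mathbb R$, supported in $[0,1]$, with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j\le2\ell$. A suitable polynomial times a smooth bump function has these properties. Put $K_b(x):=K(x/b)/b$ and choose bandwidths $0<b_1\le b_2\le t_*$. For $s\in\{t_*,t_0\}$, define

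$$
U_s:=\hat S(s)\left[\frac1{\hat S(W)}-\int_0^s\frac{\hat M(dt)}{\hat S(t)\hat Q(t\mid W)}
+\int_s^1\frac{\hat\Gamma(t)\{2K_{b_1}(t-W)-K_{b_2}(s-W)\}}{\hat R(W,t)}\hat M(dt)\right].
$$

This statistic targets the mean of $S(s)/S(W)$ within the individual's own exposure arm. Since $S(t_*)=1$, we use $V:=U_{t_*}$ to estimate $\beta(P)$.

Individuals with $A=a_1$ also contribute to $\alpha(P)$, through a factor $\mu(Z)$ that can only be learned in arm $a_0$. We therefore set

$$
U^\circ:=-\frac{I(W\le t_*)\,\hat\mu(Z)}{\int_0^{t_*}\hat g(w)\,dw}\int_0^{t_0}\frac{\hat M(dt)}{\hat S(t)\hat Q(t\mid W)},
$$

$$
U:=I(A=a_0)\left\{U_{t_0}+\frac{\hat\pi(a_1\mid Z)\hat\gamma(a_1,Z)}{\hat\pi(a_0\mid Z)}U^\circ\right\}+I(A=a_1)\,\hat\mu(Z)\,U_{t_*}.
$$

The proposed estimator is

$$
\psi_n^\sharp:=\frac{\mathbb P_nU}{\max(\mathbb P_nV,1/2)}.
$$

It uses the same nuisances as $\psi_n^\flat$, and smooths over time only. In the marginal setting, $U=U_{t_0}$.

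## 5 Large-sample results

### 5.1 Risk bounds and the minimax rate

**Theorem 1.** *Under the conditions of Section 2, uniformly over $P\in\mathcal P(\varepsilon,\varepsilon',\delta)$:*

1. $E_P|\psi_n^\flat-\psi(P)|\lesssim n^{-1/2}+\varepsilon^2+\varepsilon\delta$;
2. $E_P|\psi_n^\sharp-\psi(P)|\lesssim(nb_1)^{-1/2}+\mathcal B(b_1,b_2)$, *where*

$$
\mathcal B(b_1,b_2):=\varepsilon^{p\wedge3}+\varepsilon\varepsilon'+b_1^{2r-1}+\varepsilon b_2^r+\frac{\delta(\varepsilon+b_2^r)}{b_2}.
$$

The smoothing bias $b_1^{2r-1}$ has a larger exponent than the usual $b_1^r$ when $r>1$. This is because the smoothing error is integrated against another smooth function, as in the estimation of quadratic functionals (Bickel and Ritov, 1988).

Our main result is that the better of these two bounds cannot be improved. Define

$$
B_n:=n^{-\frac{2r-1}{4r-1}}+(\varepsilon n^{-r})^{\frac1{2r+1}}+\varepsilon\,\delta^{\frac r{r+1}}.
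$$

**Theorem 2.** *Under the conditions of Section 2, for every $\kappa$-regular initial estimate,*

$$
\mathcal R_n\ \asymp\ n^{-1/2}+\varepsilon(\varepsilon'+\delta)+\varepsilon^{p\wedge3}+\min(\varepsilon^2,B_n).
$$

*If $B_n\ge\varepsilon^2$, this rate is attained by $\psi_n^\flat$. Otherwise, it is attained by $\psi_n^\sharp$ with*

$$
b_1=t_*\min\left\{n^{-\frac1{4r-1}},(n\varepsilon^2)^{-\frac1{2r+1}}\right\},\qquad
b_2=\max\left\{b_1,\ t_*\delta^{\frac1{r+1}}\right\}.
$$

The three terms of $B_n$ are the costs of learning the hazard at entry, of localizing entry times at $t_0$, and of doing the latter with an inaccurate design.

Two consequences hold for all $p$ and $r$. First, $\mathcal R_n=O(n^{-1/2})$ if and only if $\varepsilon^2+\varepsilon\delta=O(n^{-1/2})$. The estimator of MWC therefore attains the parametric rate whenever any estimator does.

Second, $\mathcal R_n\to0$ if and only if $\varepsilon\to0$. Consistent estimation of the design is not needed, and even exact knowledge of it cannot replace a consistent survival model. By contrast, in the marginal setting without censoring, knowing the target-population entry distribution gives root-$n$ estimation by inverse weighting, with no survival model at all (Wang, Ying and Xu, 2024a). The difference in robustness between the two parametrizations is thus intrinsic.

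### 5.2 Limits of bounded estimating functions

The improvement cannot be obtained by switching to another bounded estimating function. Let $\hat P$ be the law with the estimated nuisances and covariate distribution $H$.

**Theorem 3.** *Suppose that the conditions of Section 2 hold. Let $U^\dagger,V^\dagger$ be functions of $O$ with $|U^\dagger|,|V^\dagger|\le L$ and $\hat PV^\dagger\ge1/L$. Then some $P\in\mathcal P(\varepsilon,0,0)$ satisfies $PV^\dagger\ge\hat PV^\dagger/2$ and*

$$
\left|\frac{PU^\dagger}{PV^\dagger}-\psi(P)\right|\ge c_L\,\varepsilon^2,
$$

*where $c_L>0$ depends only on $L$ and the fixed constants.*

This applies to $(U^\flat,V^\flat)$, since $\hat PV^\flat=\beta(\hat P)\ge1$. With $V^\dagger=1$, it also applies to the one-step estimator of MWC. Together with Theorems 1 and 2, it shows that the worst-case risk of $\psi_n^\flat$ is exactly of order $n^{-1/2}+\varepsilon^2+\varepsilon\delta$.

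### 5.3 Pointwise statistical inference

Define $\sigma_n^2:=\mathbb P_n(U-\psi_n^\sharp V)^2/(\mathbb P_nV)^2$.

**Theorem 4.** *Suppose that the conditions of Section 2 hold, with the initial estimates, the error levels and $P\in\mathcal P(\varepsilon,\varepsilon',\delta)$ allowed to vary with $n$. Take $b_1=b_2=b$ with $b\to0$, $nb\to\infty$ and $(nb)^{1/2}\mathcal B(b,b)\to0$. Then*

$$
n^{1/2}\{\psi_n^\sharp-\psi(P)\}/\sigma_n\ \rightsquigarrow\ N(0,1),
$$

*and $\sigma_n^2\asymp1/b$ with probability tending to one.*

Wald intervals based on $\psi_n^\sharp$ can therefore be valid when the survival model converges more slowly than $n^{-1/4}$.

## 6 Revisiting two examples

### Example 1: marginal survival probability

Take $r=1$, $p\ge3$ and $\delta\le n^{-4/9}$. The last condition allows a known design, or one estimated at the parametric rate. Theorems 1–3 give the following orders.

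| Survival error | Minimax risk | Worst-case risk of $\psi_n^\flat$ |
|---|---|---|
| $n^{-1/2}\le\varepsilon\le n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-1/4}\le\varepsilon\le n^{-1/6}$ | $\varepsilon^2$ | $\varepsilon^2$ |
| $n^{-1/6}\le\varepsilon\le n^{-1/9}$ | $n^{-1/3}$ | $\varepsilon^2$ |
| $n^{-1/9}\le\varepsilon\le1$ | $\varepsilon^3$ | $\varepsilon^2$ |

For instance, let $\delta=0$, $\varepsilon=n^{-1/9}$ and $b=n^{-1/3}/\log n$. Theorem 4 gives valid intervals of length of order $n^{-1/3}(\log n)^{1/2}$, while the worst-case bias of $\psi_n^\flat$ is of order $n^{-2/9}$.

Smoother hazards lower the plateau to $n^{-(2r-1)/(4r-1)}$. With $\delta=0$, $p\ge3$ and $\varepsilon=n^{-1/6}$, the minimax exponent tends to $1/2$ as $r\to\infty$. The cubic term shows that $1/6$ cannot be reduced in this statement. When $r>2$, there is also a fifth regime, in which $(\varepsilon n^{-r})^{1/(2r+1)}$ dominates.

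### Example 2: counterfactual survival probability

Under truncation, the target covariate distribution depends on survival in both arms. This produces the term $\varepsilon\varepsilon'$. It cannot be removed, because no individual is observed in both arms.

If the arms are estimated equally well, so that $\varepsilon'\asymp\varepsilon$, then $\psi_n^\flat$ is rate optimal for every $p$ and $r$. If instead $\varepsilon'\le\min(\varepsilon,n^{-2/9})$, as may happen with a large reference cohort, the table of Example 1 applies unchanged. In both examples, $\psi_n^\flat$ is always rate optimal when $p=2$.

## 7 Concluding remarks

Under the conditions of Section 2, the squared survival error in the remainder of MWC sets the exact boundary of root-$n$ estimation. Beyond this boundary it need not set the minimax rate, because comparing entry cohorts within a risk set can remove one further order of bias.

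Several restrictions should be kept in mind. The optimal choice of estimator and bandwidths uses $r$, $\varepsilon$ and $\delta$, and we have not studied adaptation. Initial cumulative hazard estimates must be smooth in time, so step-function estimates need to be smoothed first. We have not treated vanishing risk sets, times $t_0$ beyond the entry window, or the case $\varepsilon'>\varepsilon$. Finally, the lower bounds allow errors that vary arbitrarily with the covariates, and faster rates may be possible under additional covariate structure.

# Appendix

## Part A: preliminary lemmas

Write $\bar h:=\max_a\bar h_a$, so that $\bar h\le3\kappa$ and $\|\bar h\|_{L_p(H)}\le2\varepsilon$. The functions $F$ and $f$ have bounded $C^r$ norms, equal one on $[0,t_*]$, and differ from one by $O(\bar h)$. For $0<b\le t_*$ and $t\in[t_*,1]$, put

$$
\Phi_b(t):=(K_b*F)(t)-F(t),\qquad (K_b*F)(t):=\int_0^1K(x)F(t-bx)\,dx .
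$$

**Lemma 1.** *For $t_*\le s\le w\le1$:*

*(a)* $|\Phi_b(s)|\lesssim b^r$;

*(b)* $|h'|\lesssim\bar h/b+b^{r-1}$ *almost everywhere;*

*(c)* $\left|\int_s^w\Phi_b(t)\,f(dt)\right|\lesssim b^{2r-1}+\bar h\,b^r$.

*Proof.* Part (a) follows from Taylor's theorem and the moment conditions on $K$. Let $f_b:=K_b*f$. On $[t_*,1]$,

$$
|f'-f_b'|\lesssim b^{r-1},\qquad
|f_b^{(j)}|\lesssim\bar h\,b^{-j}\quad(1\le j\le\ell+1),\qquad
|f_b^{(\ell+1)}|\lesssim b^{r-\ell-1}. \tag{4}
$$

The first bound follows from Taylor's theorem applied to $f'$, or from boundedness of $f'$ if $r=1$. The second follows from $f_b^{(j)}=K_b^{(j)}*(f-1)$. The third follows from

$$
f_b^{(\ell+1)}(t)=b^{-1}\int K'(x)\{f^{(\ell)}(t-bx)-f^{(\ell)}(t)\}\,dx .
$$

The first two bounds give (b), since $h'=-f'/f$ and $h$ vanishes on $[0,t_*]$.

For (c), define $K^{[0]}:=K$ and $K^{[j]}(x):=-\int_x^1K^{[j-1]}$ on $[0,1]$. Then

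$$
\int_0^1x^iK^{[j]}(x)\,dx=\frac{(-1)^j\,i!}{(i+j)!}\int_0^1x^{i+j}K(x)\,dx=0\qquad(0\le i\le\ell,\ 1\le j\le\ell).
$$

Put $\Phi^{[0]}:=\Phi_b$ and $\Phi^{[j]}(t):=b^j\int_0^1K^{[j]}(x)F(t-bx)\,dx$ for $1\le j\le\ell$. Taylor's theorem gives $|\Phi^{[j]}|\lesssim b^{r+j}$. Integration by parts gives $(\Phi^{[j]})'=\Phi^{[j-1]}$, because $K^{[1]}(0)=-1$ and $K^{[j]}(0)=0$ for $2\le j\le\ell$. Therefore

$$
\int_s^w\Phi_b\,f'=\int_s^w\Phi_b\,(f'-f_b')+\sum_{j=1}^{\ell}(-1)^{j-1}\Big[\Phi^{[j]}f_b^{(j)}\Big]_s^w+(-1)^\ell\int_s^w\Phi^{[\ell]}f_b^{(\ell+1)} .
$$

By (4), the three terms are $O(b^{2r-1})$, $O(\bar hb^r)$ and $O(b^{2r-1})$. ∎

Let $\tilde E$ denote expectation when the design is replaced by its estimate but $S$ is left unchanged.

**Lemma 2.** *For $s\in\{t_*,t_0\}$, with $x_w:=h(w)-h(s)$,*

$$
\tilde E\left\{U_s-\frac{S(s)}{S(W)}\,\Big|\,a,z\right\}
=\hat S(s)\int_s^1\hat m(w)\left[2(x_w-\sinh x_w)-2\int_s^w\Phi_{b_1}(t)f(dt)+\Phi_{b_2}(s)\{f(w)-f(s)\}\right]dw .
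$$

*In particular, this quantity is $O(\bar h^3+b_1^{2r-1}+\bar hb_2^r)$.*

*Proof.* We use $f(t)h(dt)=-f(dt)$ throughout. By (1), the first two terms of $U_s/\hat S(s)$ have mean

$$
\int_0^1\hat m(w)\,dw+\int_0^s\hat m(w)F(w)\{f(s)-f(w)\}\,dw=\int_0^s\hat m(w)F(w)f(s)\,dw+\hat\Gamma(s).
$$

Both kernels in $U_s$ are supported on entry times in $[0,t]$. By (3), the third term has mean

$$
\int_s^1\hat\Gamma(t)\left[2F(t)+2\Phi_{b_1}(t)-F(s)-\Phi_{b_2}(s)\right]f(t)\,h(dt).
$$

The mean of $S(s)/\{\hat S(s)S(W)\}$ is $\int_0^1\hat m(w)F(w)f(s)\,dw$. Subtracting it and using (2) leaves

$$
\int_s^1\hat\Gamma(t)(2-2\cosh x_t)\,h(dt)-\int_s^1\hat\Gamma(t)\{2\Phi_{b_1}(t)-\Phi_{b_2}(s)\}\,f(dt).
$$

Substituting $\hat\Gamma(t)=\int_t^1\hat m$ and applying Fubini's theorem gives the identity. The bound follows from Lemma 1 and $b_1\le b_2$. ∎

The last lemma is a version of the mixture method of Birgé and Massart (1995) and Robins et al. (2009), as used by Balakrishnan, Kennedy and Wasserman (2023).

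Consider a finite family $\{P_\theta\}$ of laws with covariate distribution $H$. A *pasted law* has covariate distribution $H$ and agrees with $P_{\theta(z)}$ given $Z=z$, for some measurable map $z\mapsto\theta(z)$. For priors $\Pi_0,\Pi_1$ on $\theta$, let $\bar P_i$, $\alpha_i$ and $\beta_i$ be the $\Pi_i$-averages of $P_\theta$, $\alpha(P_\theta)$ and $\beta(P_\theta)$. Put $\psi_i:=\alpha_i/\beta_i$.

**Lemma 3.** *If all pasted laws belong to $\mathcal P(\varepsilon,\varepsilon',\delta)$ and $n\chi^2(\bar P_1,\bar P_0)\le1/2$, then $\mathcal R_n\ge|\psi_1-\psi_0|/4$.*

*Proof.* Since $H$ is nonatomic, the covariate space can be partitioned into $N$ cells of probability $1/N$. Assign independent labels $\theta\sim\Pi_i$ to the cells, and let $P$ be the resulting pasted law. Then $\alpha(P)$ and $\beta(P)$ are sums of $N$ independent terms of size $O(1/N)$, with means $\alpha_i$ and $\beta_i$. Hence $\psi(P)\to\psi_i$ in mean as $N\to\infty$.

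The labels of the $n$ observations are independent unless two covariate values share a cell, which has probability at most $n^2/N$. The marginal law of the sample is therefore within $n^2/N$ of $\bar P_i^{\,n}$ in total variation. By Pinsker's inequality, the distance between $\bar P_0^{\,n}$ and $\bar P_1^{\,n}$ is at most $\{n\chi^2(\bar P_1,\bar P_0)/2\}^{1/2}\le1/2$.

Every estimator satisfies $|\psi_n-\psi_0|+|\psi_n-\psi_1|\ge|\psi_1-\psi_0|$. Its two Bayes risks thus sum to at least $|\psi_1-\psi_0|/2-o(1)$ as $N\to\infty$. ∎

## Part B: proofs of theorems

### Proof of Theorem 1

Since $\beta\ge1$ and $0\le\alpha/\beta\le1$, all real $x,y$ satisfy

$$
\left|\frac{x}{\max(y,1/2)}-\frac\alpha\beta\right|\le2(|x-\alpha|+|y-\beta|).
$$

It therefore suffices to bound the bias and variance of the two sample means.

Let $X$ be one of $U^\flat-\mu(Z)/S(W)$, $V^\flat-1/S(W)$, $U-\mu(Z)/S(W)$ and $V-1/S(W)$. Then $EX$ is the corresponding bias. Because $E(X\mid a,w,c,z)$ depends on $c$ only through $c\wedge1$,

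$$
|E(X\mid z)-\tilde E(X\mid z)|\le2\bar d(z)\sup_{a,w,c}|E(X\mid a,w,c,z)| . \tag{5}
$$

Suppose that $\varphi$ has bounded supremum and variation norms. Integration by parts shows that the right side of (1) is $O(\bar h)$. It also shows that replacing $F(w)f(t)$ by one changes that side by $O(\bar h^2)$. Indeed, with $x=h(t)-h(w)$, the measure $\{F(w)f(t)-1\}h(dt)$ has primitive $1-x-e^{-x}=O(\bar h^2)$.

These facts apply to all integrands without a kernel in Sections 3 and 4. In particular, $\hat R(t)$ is bounded below on $[t_*,1]$ and is a difference of two bounded monotone functions, while $1/\hat Q$ is bounded and monotone.

*Part 1.* The statistics $U^\flat$ and $V^\flat$ are bounded, and the supremum in (5) is $O(\bar h)$. For $\varphi$ as above and not depending on $w$,

$$
\tilde E\left\{\int\varphi\,d\hat M\,\Big|\,a,z\right\}=\int\varphi(t)\hat R(t)\,h(dt)+O(\bar h^2).
$$

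Put $\tilde\gamma(a,z):=\tilde E\{1/S(W)\mid a,z\}=\int\hat mF$ and $\tilde\gamma(z):=\sum_a\hat\pi(a\mid z)\tilde\gamma(a,z)$. Then

$$
\tilde E(V^\flat\mid a,z)=\int\hat m\,(1+h)+O(\bar h^2)=\tilde\gamma(a,z)+O(\bar h^2),
$$

$$
\tilde E(U^\flat\mid z)=\hat\mu(z)\{\tilde\gamma(z)-\hat\gamma(z)h(t_0\mid a_0,z)\}+O(\bar h^2)=\mu(z)\tilde\gamma(z)+O(\bar h^2).
$$

Both conditional biases are thus $O(\bar h^2+\bar h\bar d)$. Integrating over $z$ and applying the Cauchy–Schwarz inequality proves part 1.

*Part 2.* By (1), $\tilde E(U^\circ\mid a_0,z)=\mu(z)-\hat\mu(z)$. Lemma 2 then gives

$$
\tilde E\{U-\mu(Z)/S(W)\mid z\}=-\hat\pi(a_1\mid z)\{\mu(z)-\hat\mu(z)\}\{\tilde\gamma(a_1,z)-\hat\gamma(a_1,z)\}+O(\bar h^3+b_1^{2r-1}+\bar hb_2^r).
$$

The first term is $O(\bar h_{a_0}\bar h_{a_1})$. The same bound, without this term, holds for $V-1/S(W)$.

We next bound the supremum in (5).

- The terms without a kernel contribute $O(\bar h)$.
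- The factor $K_{b_2}(s-w)$ does not depend on $t$, so its term contributes $O(\bar h/b_2)$.
- Since $\int|K_{b_1}|\lesssim1$, the remaining term contributes $O(\|h'\|_\infty)$. This is $O(\bar h/b_2+b_2^{r-1})$ by Lemma 1(b).

Both conditional biases are therefore bounded by a constant times

$$
\bar h^3+\bar h_{a_0}\bar h_{a_1}+b_1^{2r-1}+\bar hb_2^r+\bar d\,(\bar h+b_2^r)/b_2 .
$$

Since $\bar h$ is bounded, $E\bar h(Z)^3\lesssim\varepsilon^{p\wedge3}$. Integrating over $z$ gives a bias of $O\{\mathcal B(b_1,b_2)\}$.

Finally,

$$
|U|+|V|\lesssim1+\Delta I(Y\le1)|K_{b_1}(Y-W)|+|K_{b_2}(t_*-W)|+|K_{b_2}(t_0-W)| .
$$

The density of $W$ is bounded, and so is the subdensity of $(W,Y)$ on $\{\Delta=1,Y\le1\}$. Hence

$$
|U|+|V|\lesssim1/b_1,\qquad EU^2+EV^2\lesssim1/b_1 . \tag{6}
$$

This proves part 2. ∎

### Proof of Theorem 2

**Upper bound.** If $B_n\ge\varepsilon^2$, apply part 1 of Theorem 1. Otherwise, the stated bandwidths give

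$$
(nb_1)^{-1/2}+b_1^{2r-1}\lesssim B_n,\qquad \varepsilon b_2^r\le B_n<\varepsilon^2.
$$

Thus $b_2^r\le\varepsilon$, so the last term of $\mathcal B(b_1,b_2)$ is at most $2\delta\varepsilon/b_2\lesssim\varepsilon\delta^{r/(r+1)}$. Part 2 of Theorem 1 gives the result.

**Lower bound: common framework.** We apply Lemma 3 to seven constructions. In all but the last, we change only arm $a_0$, setting

$$
S=\hat Sf,\qquad g=\hat g\rho,\qquad\text{with }\int\rho\,\hat g=1.
$$

The pair $(f,\rho)$ takes finitely many values indexed by $\theta$, and may depend on $z$. Both functions equal one on $[0,t_1]$, and $f$ is constant after time 1. We take $\rho=1$ unless stated otherwise.

All amplitudes carry a sufficiently small constant factor $c_0$. In each construction, $\|\log f\|_{C^r}+\|\rho-1\|_\infty\lesssim c_0$, so all pasted laws are $2\kappa$-regular. Their errors satisfy $\bar h_{a_0}=\|\log f\|_\infty$ and $\bar d\le\int|\rho-1|\hat g$.

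On $\{A=a_0\}$, the likelihood ratio of $P_\theta$ to $\hat P$ is

$$
\frac{\rho(W)}{f(W)}\left\{f(Y)-\frac{\Delta f'(Y)}{\hat\lambda(Y)}\right\}.
$$

The last term is zero unless $Y\in[t_1,1]$, and the ratio lies in $[1/2,2]$. For all $w\in[0,1]$ and $t\ge0$, define

$$
q_i(w,t):=E_{\Pi_i}\{\rho(w)f(t)/f(w)\},\qquad D:=q_1-q_0 .
$$

The likelihood ratios of $\bar P_1$ and $\bar P_0$ to $\hat P$ differ by

$$
I(A=a_0)\left\{D(W,Y)-\Delta\,\partial_tD(W,Y)/\hat\lambda(Y)\right\}. \tag{7}
$$

Consequently,

$$
\chi^2(\bar P_1,\bar P_0)\lesssim\sup_z\left[\int_0^1\sup_{t\ge w}D(w,t)^2\,dw+\iint_{w<t<1}\{\partial_tD(w,t)\}^2\,dt\,dw\right]. \tag{8}
$$

The data thus depend on $D$ only through the region $w\le t$. The estimand also involves the region $w>t$:

$$
\alpha_1-\alpha_0=\int\hat\mu(z)\left\{\hat\pi(a_0\mid z)\int\hat m(w\mid a_0,z)D(w,t_0)\,dw+\hat\pi(a_1\mid z)\hat\gamma(a_1,z)D(0,t_0)\right\}H(dz),
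$$

$$
\beta_1-\beta_0=\int\hat\pi(a_0\mid z)\int\hat m(w\mid a_0,z)D(w,0)\,dw\,H(dz).
$$

In every construction, these two differences have opposite signs or one of them is zero. Since $\psi_1-\psi_0=\{(\alpha_1-\alpha_0)-\psi_0(\beta_1-\beta_0)\}/\beta_1$ with $\psi_0\asymp\beta_1\asymp1$, it follows that

$$
|\psi_1-\psi_0|\gtrsim|\alpha_1-\alpha_0|+|\beta_1-\beta_0| .
$$

Fix a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $u_I$ be its affine rescaling that rises across the interval $I$. Also fix $t_0<t_2<t_3<1$.

**Construction 1: the term $n^{-1/2}$.** Let $\eta:=c_0n^{-1/2}\le c_0\varepsilon$. Take $f=1$ under $\Pi_0$ and $f=1+\eta u_{[t_1,t_0]}$ under $\Pi_1$. By (8), $\chi^2(\bar P_1,\bar P_0)\lesssim\eta^2$. Moreover, $D(w,0)\le0\le D(w,t_0)$ for all $w$, and $D(w,t_0)=\eta$ for $w\le t_1$. Hence $\mathcal R_n\gtrsim n^{-1/2}$.

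**Construction 2: the term $\varepsilon^{p\wedge3}$.** Let $s$ be the midpoint of $[t_1,t_0]$, and put $u_1:=u_{[t_1,s]}$ and $u_2:=u_{[s,t_0]}$. Define

$$
f(t):=\frac{1+x}{1+x\{1-u_1(t)\}}\,\{1+y\,u_2(t)\}.
$$

Under both priors, $x$ takes the values $-\eta,0,\eta$ with probabilities $\frac14,\frac12,\frac14$, and $y$ is uniform on $\{-\eta,\eta\}$. Under $\Pi_0$ they are independent. Under $\Pi_1$, $y=\eta$ exactly when $x\ne0$. In both cases $E(xy)=0$.

For $w\le t$, the ratio $f(t)/f(w)$ depends only on $x$ if $t\le s$, and only on $y$ if $w\ge s$. In the remaining case it equals

$$
[1+x\{1-u_1(w)\}]\{1+yu_2(t)\},
$$

which has mean one under both priors. Thus $D=0$ on $w\le t$, and $\bar P_0=\bar P_1$. Since $f$ is constant after $t_0$, we also have $D(\cdot,t_0)=0$.

On the other hand, $E_{\Pi_1}\{y/(1+x)\}=\eta^3/\{2(1-\eta^2)\}$. Writing $1/(1+yu_2)=(1-yu_2)/(1-\eta^2u_2^2)$ gives

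$$
D(w,0)=-\frac{\eta^3\,u_2(w)}{2(1-\eta^2)\{1-\eta^2u_2(w)^2\}} .
$$

If $p\ge3$, take $\eta=c_0\varepsilon$. If $p<3$, take $\eta=c_0$ on a set of $H$-probability $\varepsilon^p$, and $f=1$ elsewhere. In either case, $\|\bar h_{a_0}\|_{L_p(H)}\le\varepsilon$ and $|\beta_1-\beta_0|\gtrsim\varepsilon^{p\wedge3}$.

**Construction 3: the plateau.** Take $f=1$ under $\Pi_0$. Under $\Pi_1$, we use a smoothed and stopped multiplicative martingale, in the spirit of the neutral-to-the-right processes of Doksum (1974).

Divide $[t_1,t_0]$ into $J$ equal consecutive cells, with corresponding step functions $u_1,\dots,u_J$. Let

$$
0<\sigma\le c_0\min(\varepsilon,J^{1/2-r}),\qquad \eta:=\sigma J^{-1/2},
$$

and let $\xi_1,\dots,\xi_J$ be independent uniform signs. Starting from $f_0:=1$, define

$$
I_j:=I(|f_{j-1}-1|<\sigma),\qquad f_j:=f_{j-1}(1+\eta\xi_jI_j),\qquad f(t):=\prod_{j=1}^J\{1+\eta\xi_jI_ju_j(t)\}.
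$$

The stopping rule ensures that $|f-1|\le3\sigma$. The $i$th derivative of $\log f$ is $O(\eta J^i)$ for $1\le i\le\ell+1$. Interpolating between orders $\ell$ and $\ell+1$ gives $\|\log f\|_{C^r}\lesssim\sigma+\eta J^r\lesssim c_0$. All pasted laws therefore lie in $\mathcal P(\varepsilon,0,0)$.

Let $w$ lie in cell $j$ and let $t\ge w$. In $f(t)/f(w)$, the factors with index below $j$ cancel, and those with index above $j$ have conditional mean one. Averaging over $\xi_j$ gives

$$
D(w,t)=-\Pi_1(I_j=1)\,\frac{\eta^2u_j(w)\{u_j(t)-u_j(w)\}}{1-\eta^2u_j(w)^2}.
$$

If $w\notin[t_1,t_0]$, then $D(w,t)=0$ for $t\ge w$. Thus, on $w\le t$,

$$
-O(\eta^2)\le D(w,t)\le0,\qquad|\partial_tD(w,t)|\lesssim\eta^2J\,I(t-w\le1/J). \tag{9}
$$

By (8), $\chi^2(\bar P_1,\bar P_0)\lesssim\eta^4J=\sigma^4/J$. Since $f$ is constant after $t_0$, we have $D(\cdot,t_0)\le0$, so $\alpha_1\le\alpha_0$.

Next, $Ef(w)=1$ for all $w$, so $D(w,0)=E[\{f(w)-1\}^2/f(w)]\ge0$. For $w\ge t_0$, this is at least $\operatorname{var}(f_J)/2$. The indicators $I_j$ are nonincreasing in $j$. It follows that $\operatorname{var}(f_J)\ge\sigma^2\,\Pi_1(I_J=0)$, and also that

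$$
\operatorname{var}(f_J)=\eta^2\sum_jE(I_jf_{j-1}^2)\ge\sigma^2(1-\sigma)^2\,\Pi_1(I_J=1).
$$

One of the two probabilities is at least $1/2$. Hence, uniformly in $J$,

$$
|\psi_1-\psi_0|\gtrsim\sigma^2. \tag{10}
$$

Take $J=\lceil n^{1/(4r-1)}\rceil$ and the largest permitted $\sigma$. Then $n\sigma^4/J\le c_0^4nJ^{1-4r}\le c_0^4$, and Lemma 3 gives

$$
\mathcal R_n\gtrsim\min\{\varepsilon^2,n^{-(2r-1)/(4r-1)}\}.
$$

**Priors for Constructions 4–7.** Let $x$ and $y$ be uniform on $\{\pm\eta_1\}$ and $\{\pm\eta_2\}$, respectively. They are independent under $\Pi_0$ and have the same sign under $\Pi_1$. A function of only one of them has the same mean under both priors. For $0\le v\le1$,

$$
(E_{\Pi_1}-E_{\Pi_0})\frac{x}{1+yv}=-\frac{\eta_1\eta_2v}{1-\eta_2^2v^2}. \tag{11}
$$

**Construction 4: the term $\min\{\varepsilon^2,(\varepsilon n^{-r})^{1/(2r+1)}\}$.** Fix a $C^\infty$ function $0\le\vartheta\le1$, supported in $[-1,1]$, with $\vartheta(0)=1$. Put $\vartheta_b(t):=\vartheta\{(t-t_0)/b\}$. Let $b_0\le1$ be a small constant such that $\vartheta_b$ is supported in $(t_1,t_2)$ for $b\le b_0$. With $u:=u_{[t_2,t_3]}$, define

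$$
f:=(1+x\vartheta_b)(1+yu),\qquad\eta_1:=c_0b^r,\qquad\eta_2:=c_0\varepsilon,\qquad
b:=b_0\min\{\varepsilon^{1/r},(n\varepsilon^2)^{-1/(2r+1)}\}.
$$

On $w\le t$, the ratio $f(t)/f(w)$ involves both $x$ and $y$ only if $|w-t_0|\le b$ and $t\ge t_2$. In that region, $|D|+|\partial_tD|\lesssim\eta_1\eta_2$. Hence (8) gives

$$
\chi^2(\bar P_1,\bar P_0)\lesssim b\,\eta_1^2\eta_2^2\le c_0^4/n.
$$

Each value $f(w)$ involves at most one of $x$ and $y$, so $D(\cdot,0)=0$. We also have $D(w,t_0)=0$ for $w\le t_2$. For $w>t_2$, (11) gives

$$
D(w,t_0)=-\frac{\eta_1\eta_2\,u(w)}{1-\eta_2^2u(w)^2}. \tag{12}
$$

Thus $|\alpha_1-\alpha_0|\gtrsim\varepsilon b^r$, which is the required order.

**Construction 5: the term $\min\{\varepsilon^2,\varepsilon\delta^{r/(r+1)}\}$.** Assume $\delta>0$. Use the same $f,\eta_1,\eta_2$, now with $b:=b_0\min\{\varepsilon^{1/r},\delta^{1/(r+1)}\}$. We conceal the perturbation by setting

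$$
\rho:=1+x(\vartheta_b-\iota),\qquad\iota(w):=I(w>t_3)\,\frac{\int\vartheta_b\hat g}{\int_{t_3}^1\hat g}.
$$

Then $\int\rho\hat g=1$, $\iota\le1$ for small $b_0$, and $\bar d\lesssim\eta_1b\le c_0\delta$.

For $w\le t_2$, we have $\rho(w)=f(w)$, so $D(w,t)=0$ for all $t$. For $t_2<w\le t$, the quantity $\rho(w)f(t)/f(w)$ involves only $y$ if $w\le t_3$, and only $x$ if $w>t_3$. Hence $\bar P_0=\bar P_1$.

For $w>t_2$, by (11) and the fact that $x^2$ is constant, $D(w,t_0)$ equals the right side of (12) multiplied by $1-\iota(w)$. Similarly, $D(w,0)$ equals that right side multiplied by $-\iota(w)$. Thus $\beta_1\ge\beta_0$ and $\alpha_0-\alpha_1\gtrsim\varepsilon b^r$, as required.

**Construction 6: the term $\varepsilon\delta$.** Take $\eta_1:=c_0\delta$, $\eta_2:=c_0\varepsilon$, $f:=1+yu_{[t_1,t_0]}$ and $\rho:=1+x\zeta$, where

$$
\zeta(w):=\frac{I(w>t_3)}{\int_{t_3}^1\hat g}-\frac{I(t_0<w<t_2)}{\int_{t_0}^{t_2}\hat g}.
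$$

The quantity $\rho(w)f(t)/f(w)$ involves only $y$ if $w\le t_0$, and only $x$ if $w>t_0$ and $t\ge t_0$. Hence $\bar P_0=\bar P_1$ and $\alpha_0=\alpha_1$.

By (11), $D(w,0)=-\eta_1\eta_2\zeta(w)/(1-\eta_2^2)$. Condition (A1) gives

$$
\int\hat m\,\zeta\ \ge\ \frac1{\hat S(t_3)}-\frac1{\hat S(t_2)}\ \ge\ \frac{t_3-t_2}{\kappa}.
$$

Thus $|\beta_1-\beta_0|\gtrsim\varepsilon\delta$.

**Construction 7: the term $\varepsilon\varepsilon'$.** This construction is needed only when both arms are present. Let $u:=u_{[t_1,t_0]}$, $\eta_1:=c_0\varepsilon$ and $\eta_2:=c_0\varepsilon'$. Multiply $\hat S$ by $1+xu$ in arm $a_0$ and by $1+yu$ in arm $a_1$, and keep the estimated design.

Within each arm, the observed data law and the contribution to $\beta$ involve only one of $x$ and $y$. Hence $\bar P_0=\bar P_1$ and $\beta_0=\beta_1$. By (11) and (A3),

$$
\alpha_0-\alpha_1=\int\hat\mu(z)\hat\pi(a_1\mid z)\int\hat m(w\mid a_1,z)\frac{\eta_1\eta_2u(w)}{1-\eta_2^2u(w)^2}\,dw\,H(dz)\ \gtrsim\ \varepsilon\varepsilon'.
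$$

Finally, $\min(\varepsilon^2,B_n)$ is at most the sum of the three minima in Constructions 3–5. Taking the largest of the seven lower bounds completes the proof. ∎

### Proof of Theorem 3

Use Construction 3 with $\sigma:=c_0\varepsilon J^{1/2-r}$, where $J$ is a constant to be chosen. Here $\bar P_0=\hat P$ and $\psi_0=\psi(\hat P)$. By (7) and (9), the total variation distance between $\bar P_1$ and $\hat P$ is $O(\eta^2)=O(\sigma^2/J)$. For $J$ large enough, it follows that $\bar P_1V^\dagger\ge\frac34\hat PV^\dagger$ and

$$
\left|\frac{\bar P_1U^\dagger}{\bar P_1V^\dagger}-\frac{\hat PU^\dagger}{\hat PV^\dagger}\right|\lesssim\frac{L^4\sigma^2}{J}.
$$

By (10), we can fix $J$, depending only on $L$ and the fixed constants, so that the left side is at most $|\psi_1-\psi_0|/2$. Then, for at least one $i\in\{0,1\}$,

$$
\left|\frac{\bar P_iU^\dagger}{\bar P_iV^\dagger}-\psi_i\right|\ge\frac{|\psi_1-\psi_0|}4\gtrsim\sigma^2 .
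$$

For the random pasted laws in the proof of Lemma 3, the triple $(PU^\dagger,PV^\dagger,\psi(P))$ converges in probability to $(\bar P_iU^\dagger,\bar P_iV^\dagger,\psi_i)$ as $N\to\infty$. Some pasted law therefore has the stated properties. ∎

### Proof of Theorem 4

Let $\phi:=U-\psi(P)V$. The proof of Theorem 1 gives $|E\phi|\lesssim\mathcal B(b,b)=o\{(nb)^{-1/2}\}$. By (6), $|\phi|\lesssim1/b$ and $E\phi^2\lesssim1/b$.

To bound the variance from below, fix an interval $\mathcal I\subset(0,1)$ on which $K$ is bounded below by a positive constant. Consider the event

$$
A=a_0,\qquad t_1\le W\le t_0-2b,\qquad\Delta=1,\qquad(Y-W)/b\in\mathcal I .
$$

By regularity, its probability is at least a constant times $b$. On this event $W>t_*$ and $Y<t_0$, so $U=O(1)$, whereas

$$
V=\frac{2\hat\Gamma(Y)K_b(Y-W)}{\hat R(W,Y)}+O(1)\gtrsim\frac1b .
$$

Since $\psi(P)\ge e^{-2\kappa}$, it follows that $\operatorname{var}(\phi)\asymp1/b$. The Lyapunov ratio is then $O\{(nb)^{-1/2}\}$, and the bias is negligible. Hence

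$$
n^{1/2}\,\mathbb P_n\phi/\operatorname{var}(\phi)^{1/2}\ \rightsquigarrow\ N(0,1).
$$

Next, $\mathbb P_nV-\beta(P)\to0$ in probability. With probability tending to one, we therefore have $\psi_n^\sharp-\psi(P)=\mathbb P_n\phi/\mathbb P_nV$. Since $\operatorname{var}(b\,\mathbb P_n\phi^2)\lesssim(nb)^{-1}$, the ratio $\mathbb P_n\phi^2/\operatorname{var}(\phi)$ tends to one in probability. Replacing $\psi(P)$ by $\psi_n^\sharp$ changes $(\mathbb P_n\phi^2)^{1/2}$ by at most

$$
|\psi_n^\sharp-\psi(P)|\,(\mathbb P_nV^2)^{1/2}=o_P(b^{-1/2}).
$$

Slutsky's lemma completes the proof. ∎
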